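# Ordinary Convex Programs Without a Polynomial Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Rockafellar, a consistent program with convex polynomial data has no duality gap. We prove a limit on what such programs can express, whatever their degree and number of variables. If an analytic, algebraic function is their optimal value on an open set of parameters entering the right-hand sides linearly, then all nonsingular real points of its algebraic hypersurface lie on or above its tangent planes. Conversely, if the Hessian is positive definite and the hypersurface is nonsingular along the graph, this condition yields a formulation with quadratic constraints on every compact subset. One consequence is that Lagrangian duality leads out of the polynomial class. For a strictly convex quadratic objective and convex quadratic constraints, the dual has a polynomial formulation only when the constraints are effectively linear.

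## 1. Introduction

Let $f_0,\dots,f_m$ be finite convex functions on $R^n$, and consider the program

$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ subject to } f_1(x)\le0,\dots,f_m(x)\le0 .$$

Its dual (P\*) consists in maximizing over $R^m_+$ the function

$$g(y)=\inf_x L(x,y),\qquad L(x,y)=f_0(x)+\sum_{i=1}^m y_if_i(x),$$

and its perturbation function is

$$p(u)=\inf\{f_0(x)\mid f_i(x)\le u_i,\ i=1,\dots,m\}.$$

Rockafellar (Ref. 1) proved that

$$\inf(\mathrm P)=\sup(\mathrm P^*)$$

if (P) is consistent and the $f_i$ are faithfully convex, that is, affine on every line containing a segment on which they are affine. For later results of this kind, see Refs. 2–3.

Call (P) *polynomial* if the $f_i$ are polynomials convex on all of $R^n$, and *quadratic* if in addition their degrees are at most two. Rockafellar's theorem covers these programs. Moreover, a polynomial program attains its infimum whenever the infimum is finite (Belousov and Klatte, Ref. 4, Theorem 3), so that

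$$\min(\mathrm P)=\sup(\mathrm P^*).$$

With linear constraints and rational data, it can be solved approximately in polynomial time (Ref. 5).

One might hope to improve the polynomial case in two ways. The first is to bring other convex problems with algebraic data under it by adding variables. The second is to make it symmetric, with (P\*) again a polynomial program, as in linear programming and in Dorn's duality for quadratic objectives with linear constraints (Ref. 6).

Both lead to the same definition. A *polynomial formulation* of a real function $\varphi$ on a set $U\subset R^k$ is an identity

$$\varphi(s)=\inf\{F_0(s,x)\mid x\in R^n,\ F_i(s,x)\le0,\ i=1,\dots,m\},\qquad s\in U,\tag{1}$$

where the $F_i$ are real polynomials convex on $R^{k+n}$. There is no bound on $n$, $m$, or the degrees. The formulation is *quadratic* if the degrees are at most two.

The perturbation function of a polynomial program is of the form (1). Conversely, (1) can be written as $\varphi(s)=p(0,s,-s)$, by replacing $s$ with a variable that is fixed by two sets of linear inequalities. The second question asks for a polynomial formulation of $-g$.

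For conic constraints, extra variables are known to be very effective. The convex rational powers on the positive half-line have second-order cone formulations (Ref. 7), as does every closed, convex, semialgebraic set in the plane (Scheiderer, Ref. 8). Helton and Vinnikov (Ref. 9) showed that the algebraic continuation of a boundary can prevent its description by a linear matrix inequality. For compact, convex, semialgebraic sets with nonsingular, positively curved boundary, Helton and Nie (Ref. 10) showed that extra variables remove this obstruction. The algebraic hypersurfaces attached to optimal values are studied by Rostalski and Sturmfels (Ref. 11).

For formulations of type (1), the theorems of Refs. 1 and 4 supply obstructions of a global kind. For instance, $1/s$ has no polynomial formulation on $(0,\infty)$, since its infimum is not attained. This argument says nothing about $1/s$ on $[1,2]$.

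The aim of this paper is to give a local obstruction, and to prove that it is the only one at nonsingular points of positive curvature. We have not found such a criterion in the literature. The necessity proof starts from the idea in Ref. 1 of isolating the constraints that are tight on the whole feasible set, and combines it with the classical fact that real embeddings extend to field extensions of odd degree. The sufficiency proof writes tangent functions as sums of squares, a method due to Lasserre (Ref. 12) and developed in Refs. 8 and 10. The additional work here is to replace matrix inequalities by finitely many convex quadratic ones.

## 2. Main Result

Let $\Phi$ be an irreducible real polynomial in $z=(s,t)\in R^k\times R$, and let

$$\Gamma=\{z\in R^{k+1}\mid \Phi(z)=0,\ \nabla\Phi(z)\ne0\}.$$

Let $U\subset R^k$ be nonempty, open, and convex, and let $\varphi$ be an analytic function on $U$ with $\Phi(s,\varphi(s))=0$. For $a\in U$, put

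$$\ell_a(s,t)=t-\varphi(a)-\nabla\varphi(a)\cdot(s-a).$$

Call $a$ *regular* if the Hessian $\varphi''(a)$ is positive definite and $(a,\varphi(a))\in\Gamma$.

**Theorem 2.1.** (i) If $\varphi$ has a polynomial formulation on $U$, then

$$\ell_a(z)\ge0\quad\text{for all } a\in U \text{ and all } z\in\Gamma .\tag{2}$$

(ii) If (2) holds and every point of $U$ is regular, then $\varphi$ has a quadratic formulation on every compact subset of $U$.

Note that $z$ in (2) ranges over every real branch of the hypersurface, however small $U$ may be. Note also that, near a regular point, polynomials of higher degree can express nothing that quadratics cannot.

The function (1) is semialgebraic. On any open set where it is finite, it is therefore locally of the type considered here, with its graph in $\Gamma$, outside a nowhere dense subset. The substantial restriction in (ii) is thus the one on the Hessian. Example 4.1 shows that it cannot be dropped.

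The function $1/s$, $s>0$, has no polynomial formulation on any open interval, since the other branch of the hyperbola violates (2). The same holds for the analytic convex function $(1+s^2)^{1/2}$, and for the Euclidean norm on any nonempty open subset of $R^k$, $k\ge2$.

For the power $s^{\mu/\nu}$, $s>0$, where $\mu>\nu\ge1$ are coprime integers, one has

$$\Gamma=\{(\tau^\nu,\tau^\mu)\mid\tau\neq0\}.$$

If $\mu$ is odd, (2) fails as $\tau\to-\infty$. If $\mu$ is even, $\Gamma$ lies in the graph of the convex function $|s|^{\mu/\nu}$, and (2) holds. Thus $s^{4/3}$ has a quadratic formulation on $[1,2]$, whereas $s^{3/2}$, and even $s^3$, have no polynomial formulation on any open subinterval.

The proofs use the following elementary fact.

(Z) *A polynomial that vanishes on a nonempty open subset of $\Gamma$ is divisible by $\Phi$.*

Indeed, in suitable linear coordinates, the subset contains a graph over an open set of values of $s$. The resultant of the polynomial and $\Phi$ with respect to $t$ vanishes on that set, and hence identically.

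**Proof of (i).** Given (1), put $h_0=F_0-t$ and $h_i=F_i$ for $i\ge1$, and let

$$Q=\{(s,t,x)\mid h_i(s,t,x)\le0,\ i=0,\dots,m\}.$$

The right side of (1) is convex on $R^k$, and it is finite and differentiable on $U$. Hence $\ell_a\ge0$ on $Q$ for every $a\in U$.

Let $E_0$ be the countable field generated by the coefficients of $\Phi$ and the $h_i$. Call a point of $R^k$ *generic* if its coordinates are algebraically independent over $E_0$. Generic points are dense. By (Z), the points where $\partial_t\Phi\ne0$ are dense in $\Gamma$, and near these points $\Gamma$ is a graph over $s$. It therefore suffices to prove (2) for $z=(s,t)$ with both $a$ and $s$ generic.

Put $\alpha=\varphi(a)$. The convex set

$$X=\{x\mid(a,\alpha,x)\in Q\}$$

is nonempty by the attainment theorem of Ref. 4. Choose $\bar x$ in its relative interior, and let $I$ be the set of indices with $h_i(a,\alpha,\bar x)=0$. Let $Q_I$ be the convex set defined by the constraints in $I$ alone. It coincides with $Q$ near $(a,\alpha,\bar x)$, where $\ell_a$ vanishes. Since a local minimum of $\ell_a$ on $Q_I$ is global,

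$$\ell_a\ge0\quad\text{on } Q_I.\tag{3}$$

For $i\in I$, the convex function $h_i(a,\alpha,\cdot)$ attains its maximum over $X$ at a relative interior point. It therefore vanishes on $X$ and, being a polynomial, on the affine hull $\operatorname{aff}X$. On the other hand, the fiber of $Q_I$ over $(a,\alpha)$ is convex and coincides with $X$ near $\bar x$, so it is contained in $\operatorname{aff}X$. Thus $\operatorname{aff}X$ is exactly the set of common real zeros of these functions.

Choose a set $J$ of coordinates that parametrize $\operatorname{aff}X$ bijectively. Then the system

$$h_i(a,\alpha,x)=0\quad(i\in I),\qquad x_j=0\quad(j\in J)\tag{4}$$

has exactly one real solution $x^*$. Its coefficients lie in $E=E_0(a,\alpha)$. By Tarski's transfer principle, (4) has a solution in the real closed field of real numbers algebraic over $E$. Hence $x^*$ is algebraic over $E$.

Write $E(x^*)=E(\theta)$, and let $M$ be the minimal polynomial of $\theta$ over $E$. Each real root of $M$ defines an embedding of $E(x^*)$ in $R$ that fixes $E$. This embedding takes $x^*$ to a real solution of (4), so it is the identity. Therefore $M$ has exactly one real root. As its roots are simple, its degree is odd.

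By Gauss's lemma, $\Phi$ is irreducible as a polynomial in its last variable over the field of rational functions in the others, with coefficients in $E_0$. Since $a$ and $s$ are generic, there is consequently an embedding $\iota:E\to R$ that fixes $E_0$ and takes $(a,\alpha)$ to $(s,t)$. The polynomial $\iota M$ has odd degree and hence a real root. So $\iota$ extends to an embedding of $E(x^*)$ in $R$.

Applying this embedding to (4) gives $h_i(s,t,\iota x^*)=0$ for $i\in I$. Thus $(s,t,\iota x^*)\in Q_I$, and (3) yields $\ell_a(s,t)\ge0$. ∎

## 3. Construction of Quadratic Formulations

By a *quadratic projection* we mean a set

$$\{z\mid q_i(z,x)\le0,\ i=1,\dots,m,\text{ for some }x\},$$

where the $q_i$ are convex polynomials of degree at most two. A finite intersection of such sets is again one, as is seen by using separate variables $x$ for each.

**Proposition 3.1.** Suppose that $a$ is regular and that $\ell_b\ge0$ on $\Gamma$ for all $b$ near $a$. Then there is a quadratic projection $K_a\supset\Gamma$ such that $\ell_b\ge0$ on $K_a$ for all $b$ in some neighborhood of $a$.

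This implies Theorem 2.1(ii). Cover the compact set by finitely many of these neighborhoods, and let $K$ be the intersection of the corresponding sets $K_a$. For $b$ in the compact set, $K$ contains $(b,\varphi(b))$ and lies in $\{\ell_b\ge0\}$. Hence

$$\varphi(b)=\min\{t\mid(b,t)\in K\}.$$

**Proof.** After the affine change of coordinates $(s,t)\mapsto(s-a,\ell_a(s,t))$, we may assume that $a=0$, $\varphi(0)=0$, and $\nabla\varphi(0)=0$. Then $\partial_t\Phi(0)\ne0$, and near the origin $\Gamma$ is the graph of $\varphi$. The letter $C$ denotes various positive constants.

We shall lift $\Gamma$ by rational functions to a manifold that lies on a paraboloid $t=|x|^2$ and satisfies many other quadratic equations. The constraints will be small perturbations of the paraboloid by these equations.

*Step 1: A global estimate.* Since $\varphi''(0)$ is positive definite, there is a $\rho>0$ such that every $y$ with $|y|\le\rho$ equals $\nabla\varphi(b)$ for some $b$ with $|b|\le C|y|$, $\varphi(b)\ge0$, and $\ell_b\geq0$ on $\Gamma$. Thus

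$$t\ge y\cdot s-C|y|^2\qquad\text{for }(s,t)\in\Gamma,\ |y|\le\rho .$$

It follows that $t\ge0$ and that $|s|\le t/r+Cr$ for $0<r\le\rho$. Taking $r=\min(\sqrt t,\rho)$, or letting $r\to0$ if $t=0$, we get

$$t\ge0,\qquad |s|\le C(\sqrt t+t)\qquad\text{on }\Gamma.\tag{5}$$

In particular, the points of $\Gamma$ with small $t$ are near the origin.

*Step 2: Positive rational functions.* Let $\mathcal O$ be the ring of fractions $P/D$, where $P,D$ are real polynomials taken modulo $\Phi$ and $D(0)\ne0$. For such a $D$, the set

$$\Gamma_D=\{z\in\Gamma\mid D(z)\ne0\}$$

contains the origin and is dense in $\Gamma$ by (Z). Statements about the sign or size of elements of $\mathcal O$ are understood to hold on some $\Gamma_D$. Finitely many such statements hold on a common $\Gamma_D$.

Let $\mathfrak m\subset\mathcal O$ be the ideal of elements vanishing at the origin. We have $\Phi(s,t)=\Phi(s,0)+t\Psi(s,t)$ with $\Psi(0)\ne0$, so $\mathfrak m$ is generated by $s_1,\dots,s_k$. Consequently, $\mathfrak m^2$ consists of the elements whose value and differential along $\Gamma$ vanish at the origin.

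We claim that *every strictly positive element of $\mathcal O$ is a sum of squares in $\mathcal O$.* This claim and the conclusion of Step 3 belong to the known theory of sums of squares in local rings (see Ref. 13). We include direct proofs.

Write the element as $P/D^2$, where $D$ is a multiple of $\partial_t\Phi$ and $P>0$ on $\Gamma_D$. The system $\Phi=0$, $D\ne0$, $P\le0$ has no real solution. The Positivstellensatz (Ref. 14, Theorem 4.4.2) then provides sums of squares of polynomials $\sigma_0,\sigma_1$ and an integer $j\ge0$ such that

$$\sigma_1P\equiv\sigma_0+D^{2j}\pmod\Phi .$$

Evaluation at the origin gives $\sigma_1(0)>0$. Hence

$$P/D^2=\sigma_1(\sigma_0+D^{2j})/(\sigma_1D)^2$$

is a sum of squares in $\mathcal O$.

*Step 3: The function $t$ is a sum of squares.* Since $t\in\mathfrak m^2$, we can write $t=s^THs$, where $H$ is a symmetric matrix over $\mathcal O$ with $H(0)=\frac12\varphi''(0)$. The block diagonal matrix $G=\operatorname{diag}((1-t)H,1)$ satisfies $t=z^TGz$. By (5), it is positive definite on $\Gamma\cap\{t<\delta\}$ for some $\delta>0$. Using the Frobenius norm, put

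$$\kappa=\frac{1+\|G\|^2}{\delta},\qquad G'=\frac{G+\kappa t\,\mathrm{Id}}{1+\kappa|z|^2}.$$

Then $G'$ has entries in $\mathcal O$, and $z^TG'z=t$. Moreover, $G'$ is positive definite throughout some $\Gamma_D$. This is clear where $t<\delta$, and elsewhere $\kappa t>\|G\|$.

Completing squares expresses $z^TG'z$ as a sum of squares of elements of $\mathcal O$, each multiplied by a ratio of leading principal minors of $G'$. These ratios are strictly positive, so Step 2 gives

$$t=|w|^2=w_1^2+\dots+w_r^2,\qquad w_j\in\mathfrak m .$$

Comparison of Hessians shows that the differentials of the $w_j$ at the origin have rank $k$. Hence the $w_j$ generate $\mathfrak m$.

*Step 4: Division with bounded coefficients.* For $\nu=1$, let $\omega=w$. For $\nu=2$, let $\omega$ be the vector of products $w_iw_j$ over all ordered pairs. In either case, $|\omega|^2=t^\nu$ and the components of $\omega$ generate $\mathfrak m^\nu$.

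*If $h\in\mathfrak m^\nu$ and $|h|\le C|\omega|$, then $h=\beta\cdot\omega$ for a bounded vector $\beta$ over $\mathcal O$.* To see this, write $h=c\cdot\omega$ with $c$ over $\mathcal O$, and set

$$\beta=\frac{c+h|c|^2\omega}{1+|c|^2|\omega|^2}.$$

Then $\beta\cdot\omega=h$, and

$$|\beta|\le\min\{|c|,\,1/(2|\omega|)\}+C.$$

By (5), $|c|$ is bounded where $t$ is small, while $1/|\omega|$ is bounded elsewhere.

We apply this with $\nu=1$ to the components of

$$z'=(s',t')=z/(1+t).$$

By (5), $z'$ is bounded and $|z'|\le C\sqrt t$.

We also apply it with $\nu=2$ to a basis of the real vector space

$$V=\operatorname{span}\{s_1,\dots,s_k,w_1,\dots,w_r\}\cap\mathfrak m^2 .$$

The hypothesis holds for $h\in V$. Where $t$ is small, $|h|\le C|s|^2\le Ct$. Elsewhere, both $|s|$ and $|w|$ are at most $Ct$.

*Step 5: The extra variables.* Collect the components of $z'$ and of all the vectors $\beta$ just obtained into one bounded vector, and scale it to have norm at most $1/2$. By Step 2, we can append components so as to obtain a vector $e$ over $\mathcal O$ with $|e|^2=1$. Let $\mathcal A\subset\mathcal O$ be the real algebra generated by $1$ and the components of $e$. By construction,

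$$z'_i\in\mathcal A\cap\sum_j w_j\mathcal A,\qquad V\subset\sum_{i,j}w_iw_j\mathcal A .\tag{6}$$

Since $z=z'/(1-t')$, any $h\in\mathcal A\cap\mathfrak m$ can be written as $P(z')/D(z')$, with polynomials satisfying $P(0)=0$ and $D(0)=1$. Then

$$h=P(z')+(1-D(z'))h\in\sum_i z_i'\mathcal A\subset\sum_jw_j\mathcal A .\tag{7}$$

Let $W_d$ be the real span of the products of a $w_j$ with a monomial in $e$ of degree at most $d$. For a vector space $W\subset\mathcal O$, let $W^2$ denote the span of the products of two of its elements. By (6) and (7), we can fix $d\ge1$ so large that $W=W_d$ satisfies

$$e_i-e_i(0)\in W\ \text{ for all } i,\qquad V\subset W^2 .$$

Expanding monomials about $e(0)$ gives

$$W\subset W_0+\sum_i(e_i-e_i(0))W_{d-1}\subset W_0+W^2 .$$

Since $W^2\subset\mathfrak m^2$, it follows that

$$(W+\operatorname{span}\{s_1,\dots,s_k\})\cap\mathfrak m^2\subset V+W^2=W^2.\tag{8}$$

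Finally, expand the identity $t=|w|^2\,2^{-d}(1+|e|^2)^d$. The result is

$$t=v_1^2+\dots+v_N^2,\tag{9}$$

where the $v_j$ are positive multiples of all the products defining $W$. In particular, they span $W$, and every element of $W^2$ is a real quadratic form in $v=(v_1,\dots,v_N)$.

*Step 6: The constraints.* Let $\mathcal Q$ be the finite-dimensional space of real polynomials

$$q(s,t,x)=x^TSx+\text{an affine function of }(s,t,x),\qquad x\in R^N,$$

with $S$ symmetric, such that $q(s,t,v)=0$ in $\mathcal O$. By (9), it contains $q_*=|x|^2-t$.

Choose $q_1,\dots,q_m\in\mathcal Q$ whose convex hull is a neighborhood of $q_*$ in $\mathcal Q$, and so near $q_*$ that their matrices $S$ are positive definite. These polynomials are convex. Let $Q$ be the set where all $q_i\le0$, and let $K_a$ be its projection on the space of $(s,t)$.

The set $Q$ contains $(z,v(z))$ for all $z$ in some $\Gamma_D$. Also $|x|^2\le t$ on $Q$, so $K_a$ is closed. Hence $K_a\supset\Gamma$.

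For $b$ near $0$, put

$$\xi(b)=(b,\varphi(b),v(b,\varphi(b))).$$

This parametrizes a $k$-dimensional manifold through the origin, on which every member of $\mathcal Q$ vanishes. Let $\mathcal N_b$ be its normal space at $\xi(b)$, which has dimension $N+1$, and define

$$T_b:\mathcal Q\to\mathcal N_b,\qquad T_bq=\nabla q(\xi(b)).$$

The map $T_0$ is onto. Indeed, a vector in $\mathcal N_0$ is the gradient of a linear form $\lambda$ with $\lambda(s,t,v)\in\mathfrak m^2$. By (8) and (9), $\lambda(s,t,v)=v^TSv$ for a real symmetric $S$. Then $\lambda-x^TSx$ belongs to $\mathcal Q$ and has the required gradient.

Choose a subspace of $\mathcal Q$ of dimension $N+1$ on which $T_0$ is injective. For small $b$, the restriction of $T_b$ to this subspace is an isomorphism onto $\mathcal N_b$, with uniformly bounded inverse.

Regard $\ell_b$ as a function of $(s,t,x)$. Its gradient lies in $\mathcal N_b$, and $T_bq_*+\nabla\ell_b\to0$ as $b\to0$. Therefore there are polynomials $q^b\in\mathcal Q$ with

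$$T_bq^b=-\nabla\ell_b,\qquad q^b\to q_*\ \text{ as } b\to0 .$$

For small $b$, $q^b$ is a convex combination of the $q_i$. The convex function $\ell_b+q^b$ then has zero value and zero gradient at $\xi(b)$, so it is nonnegative everywhere. On $Q$ this gives $\ell_b\ge-q^b\ge0$. ∎

## 4. Consequences

We first answer the question of symmetry for quadratic programs with a strictly convex objective. Dorn's case turns out to be the only one.

**Corollary 4.1.** Let (P) be quadratic, with $f_0$ strictly convex. For $y\ge0$, let $x(y)$ be the minimizer of $L(\cdot,y)$. The following are equivalent:

(a) $-g$ has a polynomial formulation on some nonempty open subset of the interior of $R^m_+$;

(b) $f_1,\dots,f_m$ are affine on some affine set containing all the points $x(y)$;

(c) $g$ is a polynomial of degree at most two on $R^m_+$.

For example, minimizing $(x-2)^2$ subject to $x^2-1\le0$ gives $g(y)=4y/(1+y)-y$. No convex polynomial program reproduces $-g$ in the sense of (1) on any open interval.

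**Proof.** Under (b), we may minimize $L(\cdot,y)$ over the affine set, where its Hessian is independent of $y$. This gives (c). Under (c), $-g$ is itself a convex polynomial, which gives (a).

Assume (a), and take $y^0$ in the open set. After an affine change of the variable $x$, we have

$$L(x,y^0)=g(y^0)+\tfrac12|x|^2,\qquad f_i(x)=c_i+b_i\cdot x+\tfrac12x^TA_ix\quad(i\ge1),$$

with $A_i$ positive semidefinite. Put $A(d)=\sum d_iA_i$ and $b(d)=\sum d_ib_i$. For $y^0+d\ge0$,

$$-g(y^0+d)=-g(y^0)-c\cdot d+\tfrac12\,b(d)^T(\mathrm{Id}+A(d))^{-1}b(d).$$

Write this rational function of $d$ as $P/D$ in lowest terms. Then $\Phi=Dt-P$ is irreducible, and $\Gamma$ contains the whole graph of $P/D$. Condition (2) at $d=0$ gives

$$b(d)^T(\mathrm{Id}+A(d))^{-1}b(d)\ge0$$

for every $d\in R^m$ at which the inverse exists.

Fix $d$, and let $b^\lambda$ be the component of $b(d)$ in the eigenspace of $A(d)$ for the eigenvalue $\lambda$. Replacing $d$ by $\tau d$, we obtain

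$$\sum_\lambda\frac{|b^\lambda|^2}{1+\tau\lambda}\ge0$$

for all but finitely many real $\tau$. Letting $\tau$ approach $-1/\lambda$ from both sides shows that $b^\lambda=0$ whenever $\lambda\neq0$.

Thus $A(d)b(d)=0$ for all $d$. This means that $A_jb_j=0$ and $A_ib_j=-A_jb_i$. Hence

$$b_j^TA_ib_j=-b_j^TA_jb_i=0,$$

and semidefiniteness gives $A_ib_j=0$. The constraint functions are therefore affine on the span of the $b_j$, which contains $x(y^0+d)=-b(d)$. ∎

For convex bodies, the criterion takes a particularly simple form.

**Corollary 4.2.** Let $K\subset R^{k+1}$ be a compact convex body whose boundary is a connected component of $\Gamma$ and has positive Gaussian curvature everywhere. The following are equivalent:

(a) $K$ is the projection of a set defined by finitely many convex polynomial inequalities;

(b) $K$ is a quadratic projection;

(c) $\Gamma\subset K$.

Thus, if $\Gamma$ consists of two nested, positively curved ovals, the outer one bounds such a projection and the inner one does not.

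**Proof.** Clearly (b) implies (a). Near any boundary point, take $t$ along the inner normal. The boundary is then the graph of $\varphi(s)=\min\{t\mid(s,t)\in K\}$, and all nearby points $s$ are regular.

Under (a), Theorem 2.1(i) places $\Gamma$ in every supporting half-space of $K$, which is (c).

Under (c), Proposition 3.1 applies at every boundary point. It gives a quadratic projection that contains $\Gamma$, hence $K$, and lies in the supporting half-spaces at all nearby boundary points. By compactness of the boundary, $K$ is the intersection of finitely many of these projections. ∎

The next result identifies the regular pieces of boundary that linear matrix inequalities share with polynomial formulations.

**Corollary 4.3.** Let $K$ be the set on which an affine, symmetric matrix function $A(z)$ is positive semidefinite, and suppose that $A$ is positive definite somewhere. Suppose that every point of $U$ is regular and that $K$ coincides with the epigraph of $\varphi$ near each point of its graph. If $\varphi$ has a polynomial formulation on $U$, then $\Gamma$ is an ellipsoid or an elliptic paraboloid.

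**Proof.** By (Z), $\Phi$ divides $\det A$. Since $A$ is positive definite in the interior of $K$, the restriction of $\Phi$ to a line through an interior point $z^0$ is nonzero and has only real roots.

For almost all lines through $z^0$, these roots are simple, because the homogenization of $\Phi(z^0+\cdot)$ is irreducible and so has nonzero discriminant in the homogenizing variable. By continuity of roots, every real zero of $\Phi$ is thus a limit of points of $\Gamma$. Hence (2) holds at all real zeros of $\Phi$.

Suppose that $\deg\Phi\ge3$. The leading form of $\Phi$ vanishes identically on only finitely many hyperplanes, and $\nabla\varphi$ takes infinitely many values. We can therefore choose $\bar z=(a,\varphi(a))$ and a tangent direction $u$ at $\bar z$ on which this form is nonzero.

The polynomial $\tau\mapsto\Phi(\bar z+\tau u)$ has degree at least three. By regularity, its root at $0$ has multiplicity exactly two, so it has a root $\tau_0\ne0$. A line through $\bar z$ in a nontangent direction $u'$ meets the interior of $K$. As $u'\to u$, these lines supply real roots $\tau'\to\tau_0$, so $\tau_0$ is real. Taking $u'$ on the appropriate side of the tangent plane gives $\ell_a(\bar z+\tau'u')<0$, a contradiction.

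Hence $\Phi$ is quadratic. In suitable affine coordinates with $t=\ell_a$, its zero set has the equation $t=|s|^2+\gamma t^2$. If $\gamma<0$, the point $(0,1/\gamma)$ violates (2). The cases $\gamma>0$ and $\gamma=0$ are the ones stated. ∎

We end by showing that the Hessian assumption in Theorem 2.1(ii) is needed.

**Example 4.1.** The function $s^6$ satisfies (2), and its graph is nonsingular, but it has no quadratic formulation on a neighborhood of $0$.

**Proof.** Suppose that it has one, and form $Q$ as in Section 2. Write its constraints as

$$c_i+l_i(\xi)+|A_i\xi|^2\le0,\qquad \xi=(s,t,x),$$

with $l_i$ linear. By attainment, we may translate $x$ so that $0\in Q$. Then $c_i\le0$.

A semialgebraic choice of optimal solutions gives a Puiseux series $\xi(\varepsilon)=\sum\xi_\gamma\varepsilon^\gamma$ that lies in $Q$ for small $\varepsilon>0$ and has $s=\varepsilon$, $t=\varepsilon^6$.

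Choose a strictly increasing odd function $\chi$ with $\chi(2\gamma)=2\chi(\gamma)$, $\chi(1)=1$, and $\chi(6)=7$. This is possible because $6$ and $7$ both lie strictly between $4$ and $8$. Put

$$\eta(\varepsilon)=\tfrac12\sum_{\gamma\le\gamma_0}\xi_\gamma\varepsilon^{\chi(\gamma)},$$

where $\gamma_0\ge6$ is large enough to retain the leading terms of all the nonzero series $l_i(\xi)$ and $A_i\xi$.

Fix $i$. If the three terms of the constraint vanish identically along $\xi$, they vanish along $\eta$. Otherwise, let $\gamma$ be the lowest order occurring in them, and let $c\le0$, $l$, and $r\ge0$ be their coefficients of that order. These are not all zero, and $c+l+r\le0$. Hence

$$c+\tfrac12l+\tfrac14r=\tfrac12(c+l+r)+\tfrac12c-\tfrac14r<0 .$$

Because $\chi$ preserves order and commutes with doubling, this number is the leading coefficient of the constraint along $\eta$.

Thus $\eta(\varepsilon)\in Q$ for small $\varepsilon>0$. Its first two coordinates are $s=\varepsilon/2$ and $t=\varepsilon^7/2$, so that $t<s^6$ for small $\varepsilon$. This is a contradiction. ∎
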